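# REFERENCE VOTING ON PAVE HYPERSPHERES: WORST-CASE COLLAPSE AND SAFE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter Vector (PAVE) specifications place tasks on a hypersphere. Under isotropy, one positively aligned reference task predicts the order of a model pair on a target task at least as well as chance, up to an approximation error. We ask what remains of this guarantee when $k$ references vote, and show that the vote can be wrong on almost every target, even with noiseless labels. In high dimension, the worst-case accuracy of $k$ references at alignment $\rho\in(0,1)$ is $k^{-\Theta(1/\log(e/\rho))}$. The same rate holds for exact $k$-nearest-neighbor retrieval from a uniform pool. A discrete version gives Boolean functions that disagree with their own optimal noisy predictor on all but an exponentially small fraction of the cube. Finally, we determine in every dimension $d\ge3$ all isotropic retrieval laws whose limiting vote never loses to choosing the model that wins on most tasks. Apart from degenerate cases, they are the laws of isotropic Markov processes stopped at an exponential time. In particular, alignments uniform on $[0,1]$ protect the vote in high dimension, while alignments all equal to $1/2$ allow it to collapse.

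## 1 INTRODUCTION

A system that selects language models without running them on a new task must borrow evidence from tasks it has already evaluated. PAVE specifications (Shi et al., 2026) give this evidence a geometry: each task is a unit vector, and the inner product of two tasks is their *alignment*. For an isotropic task population, Anonymous (2026) prove that two tasks agree on the order of a model pair with a probability that is approximately nondecreasing in nonnegative alignment, and approximately at least $1/2$. Their method, RG-MAV, consults the $k$ references closest to the target.

Their theorem concerns one reference, whereas the method allows any number. Condorcet's jury theorem suggests that this should not matter, since the references are drawn independently around the target and each beats chance. But each beats chance only on average over targets. We therefore ask: *when does the guarantee for one reference pass to a vote, and how badly can it fail?*

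For arbitrary ensembles, majority voting can double the error (Theisen et al., 2023). The present setting is far more rigid. Tasks are uniform, retrieval is isotropic, and one function labels both targets and references. For the analogous problem on the Boolean cube, Weinberger & Shayevitz (2018) note that the limiting vote can err on a constant fraction of inputs. We show that the fraction can approach one, and find how fast. Appendix A discusses earlier work.

We make three contributions:

- We show that a large class of positive definite weightings, including softmax, can give the wrong vote everywhere outside any prescribed set of positive measure (Section 2).
- We prove that the worst-case accuracy of $k$ references is polynomial in $k$, with upper and lower exponents that match up to an absolute constant at every alignment (Section 3).
- We classify the retrieval laws under which voting is always safe (Section 4).

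## 2 DISCOVERING COLLAPSE

In this section, we define the vote and show that positive definiteness, which underlies the single-reference theory, does not protect it.

### 2.1 SETUP

**Tasks and labels.** Fix an auxiliary model and a pair of candidates. Task PAVEs lie on $\mathbb S^{d-1}$, where $d\ge3$, with uniform measure $\varsigma$. A task at $x$ carries an order label in $\{-1,+1\}$ with mean $m(x)$. Following Anonymous (2026), we call $m:\mathbb S^{d-1}\to[-1,1]$ the *order propensity* and $\delta=\int m\,d\varsigma$ the *ordering bias*. The propensity is *noiseless* if $|m|=1$.

**Retrieval.** A *retrieval law* is a probability measure $\lambda$ on $[-1,1]$. Draw a target $X\sim\varsigma$ and references

$$Y_i=\rho_iX+\sqrt{1-\rho_i^2}\,U_i,\qquad i=1,\dots,k. \tag{1}$$

Given $X$, the alignments $\rho_i\sim\lambda$ and the uniform unit vectors $U_i\perp X$ are all independent. Labels are independent given the PAVEs. Every target–reference pair then satisfies Assumptions (I) and (CI) of Anonymous (2026). We write $\lambda_0$ for the alignment law of two independent uniform tasks, and we identify a number $\rho$ with the point mass at $\rho$.

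**Accuracy.** Throughout, $k$ is odd. Let $p_k(\lambda,m)$ be the probability that the majority of the reference labels equals the target label. Put $T_\lambda m(x)=\mathbb E[m(Y_1)\mid X=x]$, and let $\psi_k(s)$ be the expected majority of $k$ independent signs of mean $s$. With inner products in $L^2(\varsigma)$,

$$p_k(\lambda,m)=\tfrac12\big(1+\langle m,\psi_k(T_\lambda m)\rangle\big). \tag{2}$$

The limit $p_\infty$ is given by (2) with $\psi_\infty=\operatorname{sign}$ and $\operatorname{sign}0=0$. The agreement probability of Anonymous (2026) is $p_1(\rho,m)$.

**Relation to RG-MAV.** Without ties, RG-MAV's weight for an auxiliary simplifies to $(1+v\bar\sigma)/2$, where $v$ is the auxiliary's decision on the target and $\bar\sigma$ is the mean retrieved label. Under retrieval (1), $p_k$ is thus the probability that the weight moves from $1/2$ in the correct direction.

### 2.2 RESULTS

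Suppose a large pool is drawn from a distribution $\mu$, and a reference at alignment $\rho$ receives weight $w(\rho)$. The limiting vote at $x$ is the sign of $G_m(x)=\int w(\langle x,y\rangle)m(y)\,d\mu(y)$.

**Proposition 2.1** (Collapse in a fixed dimension)**.** *Let $\mu$ have a density with respect to $\varsigma$. Let $w(\rho)=\sum_{n\ge0}w_n\rho^n$ have all $w_n>0$ and radius of convergence greater than $1$. For every set $B$ with $\mu(B)>0$, some noiseless $m$ satisfies $m\,G_m<0$ at $\mu$-almost every point outside $B$.*

The proof is in Appendix B.2. For $\mu=\varsigma$ and $d\lambda\propto w\,d\lambda_0$, it gives $p_1>1/2$ and $p_\infty\le\varsigma(B)$. This applies to softmax weights at every temperature, already on $\mathbb S^2$. The argument does not say how many references the failure requires, which is the subject of the next section.

## 3 THEORETICAL ANALYSIS

### 3.1 THE WORST-CASE ACCURACY OF $k$ REFERENCES

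PAVE dimensions are very large, so we define

$$\underline p_k(\lambda)=\liminf_{d\to\infty}\ \inf_m p_k(\lambda,m),\qquad \overline p_k(\lambda)=\limsup_{d\to\infty}\ \inf_{m\text{ noiseless}}p_k(\lambda,m).$$

No smoothness is assumed of $m$.

**Theorem 3.1** (Polynomial collapse)**.** *For every $c>4$ there is $C=C(c)$ such that, for all $\rho\in(0,1)$ and all $k$, with $\ell=\log(1/\rho)$,*

$$\frac1{32}\,k^{-1/(2+\ell)}\ \le\ \underline p_k(\rho)\ \le\ \overline p_k(\rho)\ \le\ C\,k^{-1/(C+c\ell)}.$$

*Moreover, $\overline p_k(\lambda)$ decays at least polynomially for every $\lambda$ that has positive mean and compact support in $[0,1)$.*

The proof is in Appendices B.3–B.5. The two exponents agree up to an absolute constant, and within a factor $4+o(1)$ as $\rho\to0$. They stay away from zero as $\rho\to1$, so high alignment offers no worst-case protection.

The bad propensity alternates in sign across many sectors and reverses this pattern in a rare outer region. References that cross a sector wall cancel one another in expectation. The uncancelled contribution comes mostly from far out, where the sectors are wide, so the vote reproduces the outer pattern everywhere. Conversely, a logarithmic Sobolev inequality shows that a rare region can dominate in this way only if the vote margins are polynomially small.

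The theorem also describes ordinary nearest-neighbor retrieval.

**Corollary 3.2** (Nearest references)**.** *The displayed bounds of Theorem 3.1 hold when the references are the $k$ nearest to the target among $\lceil(1-\rho^2)^{-d/2}\rceil$ independent uniform tasks.*

Small neighborhoods cannot fall below chance.

**Proposition 3.3** (Small neighborhoods)**.** *If $\lambda([0,1))=1$ and $k\le13$, then $\underline p_k(\lambda)\ge1/2$.*

### 3.2 DISTANCE FROM SELF-PREDICTION

Let $\mathrm T_\rho$ be the noise operator on $\{-1,1\}^D$, which multiplies a monomial of degree $j$ by $\rho^j$. The optimal predictor of a Boolean function $f$ from a noisy input is $\operatorname{sign}\mathrm T_\rho f$. Weinberger & Shayevitz (2018, Section 3.4) ask how far $f$ can be from this predictor. Their Lemma 3.12 implies $\Pr[f\,\mathrm T_\rho f\ge0]\ge\rho^D$. For $\rho\ge1/3$, this is optimal up to an absolute constant in the exponent.

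**Theorem 3.4** (Collapse on the cube)**.** *For every $\rho\in(0,1)$ and all sufficiently large $D$, some $f:\{-1,1\}^D\to\{-1,1\}$ satisfies*

$$\Pr[f\,\mathrm T_\rho f\ge0]\le\max\{\rho,1/3\}^{D/500}.$$

The proof is in Appendix B.6.

## 4 SAFE RETRIEVAL: RESTORING THE GUARANTEE

In this section, we ask which retrieval laws protect every propensity. The natural baseline ignores the PAVEs and picks the candidate that wins on most tasks.

**Definition 4.1** (Safe law)**.** A retrieval law is *safe* in dimension $d$ if $p_\infty(\lambda,m)\ge(1+|\delta|)/2$ for every $m$.

Let $P_j$ be the Gegenbauer polynomial for $\mathbb S^{d-1}$ with $P_j(1)=1$, and put $\hat\lambda_j=\int P_j\,d\lambda$. A single reference is never worse than chance exactly when all $\hat\lambda_j\ge0$. A vote requires a condition on the reciprocals.

**Theorem 4.2** (Classification of safe laws)**.** *For each $d\ge3$, the following are equivalent.*

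(a) *The law $\lambda$ is safe.*

(b) *There are a set $J\in\{\{0\},2\mathbb N_0,\mathbb N_0\}$ and a finite measure $\nu\ge0$ on $[-1,1]$ such that $\hat\lambda_j=0$ for $j\notin J$ and*

$$\frac1{\hat\lambda_j}=1+\int\frac{1-P_j(r)}{1-r}\,d\nu(r)\qquad(j\in J). \tag{3}$$

*At $r=1$, the integrand is $P_j'(1)$.*

(c) *For all $m$ and all $k\le\infty$, the function $g=T_\lambda m$ satisfies $\langle m,\psi_k(g)\rangle\ge\langle g,\psi_k(g)\rangle$.*

*For a safe law, $p_k\ge(1+\delta^2)/2$ for every $k$, and $p_\infty\ge(1+\|g\|_1)/2$.*

The proof is in Appendix B.7. The integral in (3) is Bochner's (1954) form of the generator of an isotropic Markov process. For $J=\mathbb N_0$, safe retrieval therefore means starting such a process at the target and stopping it at an independent exponential time. The case $J=2\mathbb N_0$ adds a random sign, and $J=\{0\}$ ignores the target.

The quantity $(1+\|g\|_1)/2$ is the mean share of votes cast for the winning order. Under a safe law it bounds the limiting accuracy from below, and it can be estimated without target labels.

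**Corollary 4.3** (Unsafe and protective laws)**.**

(i) *If $d\lambda=w\,d\lambda_0$ with $w$ bounded, then $\lambda$ is safe only if $\lambda=\lambda_0$.*

(ii) *Let $\lambda$ have density $a\rho^{a-1}$ on $[0,1]$, where $a>0$. For each finite $k$, $p_k(\lambda,m)\ge(1+\delta^2)/2-o(1)$ as $d\to\infty$, uniformly in $m$.*

Thus no nonconstant bounded weighting of a uniform pool is safe. The mean alignment does not decide the matter either. The uniform law on $[0,1]$ and the point mass at $1/2$ have the same mean, and only the second collapses.

## 5 CONCLUSION

A guarantee for one aligned reference does not pass to a large vote. The worst-case accuracy tends to zero at a polynomial rate whose exponent has order $1/\log(e/\rho)$. Positive definite retrieval laws protect one reference, whereas the limiting vote matches the baseline for every propensity only under the resolvent laws (3). The exact collapse exponent remains open.

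## A RELATED WORK

**Agreement and self-prediction.** The task model and its analysis for $k=1$ are due to Anonymous (2026). Bleakley & Ramdas (2026) also use positive definiteness to beat chance, with one example per class. The closest work on the limiting vote is that of Weinberger & Shayevitz (2018), who mainly study functions that agree with it. We use their substitution of parities for bits (their Proposition 3.10), and Lemma B.4 is a Gaussian counterpart. We know of no earlier result in which the self-predicted fraction tends to zero at fixed $\rho$, and no earlier worst-case rate in $k$ for this model.

**Harmful votes.** Aggregation can hurt a poor classifier (Breiman, 1996), and one neighbor can outperform several (Cover & Hart, 1967). Theisen et al. (2023) construct ensembles whose vote doubles the error, and exclude them through a competence assumption. Kowalczyk & Chapelle (2005) obtain accuracy below chance from a specially chosen geometry. In our setting, the geometry and the voting mechanism are fixed, and only the labeling varies.

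**Potential theory.** The link between maximum principles and Markov resolvents is classical (Hunt, 1957; Berg & Forst, 1975). Theorem 4.2 identifies safety of a vote as such a principle. Its proof adapts the positivity argument for dispersive generators (Phillips, 1962), Bochner's (1954) formula, and the monotonicity inequality of Brezis & Strauss (1973). Proposition 2.1 uses the bang-bang argument of optimal control (Tröltzsch, 2010).

## B THE ACCURACY OF A REFERENCE VOTE

We first collect standard facts and prove the qualitative collapse. We then prove the lower bound, build the bad propensity in Gaussian space, and transfer it to the sphere. The cube and the classification come last.

### B.1 CLASSICAL FACTS AND A COMPARISON

For F1 and F2, see Atkinson & Han (2012).

**F1. Multipliers.** The operator $T_\lambda$ multiplies the space $\mathcal H_j$ of degree-$j$ harmonics by $\hat\lambda_j$. The operator $\Lambda=-\Delta_{\mathbb S^{d-1}}/(d-1)$ multiplies it by $\theta_j=j(j+d-2)/(d-1)=P_j'(1)$. Also, $\dim\mathcal H_j\ge2j+1$.

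**F2. Laplace and Poisson formulas.** If $U$ is one coordinate of a uniform point of $\mathbb S^{d-2}$, then $P_j(\rho)=\mathbb E(\rho+i\sqrt{1-\rho^2}\,U)^j$. In particular, $|P_j|\le1$ on $[-1,1]$, strictly on $(-1,1)$ when $j\ge1$. For $0\le s<1$, the function $\sum_j(\dim\mathcal H_j)s^jP_j$ is nonnegative and has $\lambda_0$-integral $1$.

**F3. Logarithmic Sobolev inequality** (Mueller & Weissler, 1982). For smooth $g\neq0$,

$$\int g^2\log\frac{g^2}{\|g\|_2^2}\,d\varsigma\le2\langle g,\Lambda g\rangle.$$

**F4. Majority.** The function $\psi_k$ is odd, $\psi_k(1)=1$, and $\psi_k'(s)=c_k(1-s^2)^{(k-1)/2}$. Here $c_k$ is the mean absolute value of a sum of $k$ independent fair signs, so $c_k\le\sqrt k$. Concavity on $[0,1]$ gives $s\psi_k(s)\ge s^2$.

For $\rho\in[0,1)$, let $H_\rho$ multiply $\mathcal H_j$ by $\rho^{\theta_j}$, with $0^0=1$. Put $H_\lambda=\int H_\rho\,d\lambda$.

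**Lemma B.1** (Heat comparison)**.** *For $\bar\rho<1$, $\sup_{0\le\rho\le\bar\rho}\|T_\rho-H_\rho\|_{2\to2}\to0$ as $d\to\infty$. Hence, if $\lambda([0,1))=1$ and $k$ is fixed, replacing $T_\lambda$ by $H_\lambda$ changes (2) by $o(1)$, uniformly in $m$.*

*Proof.* In F2, $U\to0$ in probability. For fixed $j$, both $P_j(\rho)$ and $\rho^{\theta_j}$ therefore tend to $\rho^j$ uniformly. For all $j\ge j_0$,

$$|P_j(\rho)|+\rho^{\theta_j}\le\mathbb E\big(\bar\rho^2+(1-\bar\rho^2)U^2\big)^{j_0/2}+\bar\rho^{\,j_0}\longrightarrow2\bar\rho^{\,j_0}.$$

Letting $j_0\to\infty$ proves the first claim. Dominated convergence and F4 give the second. □

### B.2 COLLAPSE IN A FIXED DIMENSION

*Proof of Proposition 2.1.* The functional

$$\mathcal Q(m)=\int m\,G_m\,d\mu=\sum_nw_n\Big\|\int y^{\otimes n}m(y)\,d\mu(y)\Big\|^2$$

is convex and continuous on $L^2(\mu)$. It attains its minimum on the weakly compact set of functions with $|m|\le1$ and $m=1$ on $B$. A minimizer satisfies $\int(m'-m)G_m\,d\mu\ge0$ for every admissible $m'$. Hence $m=-\operatorname{sign}G_m$ almost everywhere on $B^c\cap\{G_m\ne0\}$.

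The signed measure $m\mu$ is nonzero, so one of its moments is nonzero. Thus $\mathcal Q(m)>0$ and $G_m\not\equiv0$. Since $G_m$ is real analytic on the connected sphere, its zero set is null. □

### B.3 LOWER BOUNDS

*Proof of the lower bound in Theorem 3.1.* Let $g=H_\rho m$, $e=(1+m\psi_k(g))/2\in[0,1]$, and $\epsilon=\int e\,d\varsigma$. By Lemma B.1, it suffices to bound $\epsilon$ from below. We may assume $\epsilon\le1/4$. Then F4 gives

$$\tfrac12\le1-2\epsilon\le\sqrt k\,\|g\|_1. \tag{4}$$

Where $mg\ge0$, we have $e\ge1/2$. Where $mg<0$, we have $e\ge(1-|m|)/2$. In both cases $mg+|g|\le4e|g|$. Put $G=\|g\|_2>0$ and $\zeta=4\sqrt\epsilon$. By Cauchy–Schwarz,

$$\langle m,g\rangle+\|g\|_1\le\zeta G. \tag{5}$$

Both terms on the left are nonnegative.

Apply F3, and then Jensen's inequality under the probability measure $g^2G^{-2}\varsigma$:

$$\frac{\langle g,\Lambda g\rangle}{G^2}\ge-\int\frac{g^2}{G^2}\log\frac G{|g|}\,d\varsigma\ge\log\frac G{\|g\|_1}\ge\log\frac1\zeta.$$

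Let $g_j$ be the component of $g$ in $\mathcal H_j$. Jensen's inequality for the weights $\|g_j\|_2^2/G^2$ yields

$$\langle m,g\rangle=\sum_j\exp(\ell\theta_j)\|g_j\|_2^2\ge G^2\zeta^{-\ell}.$$

By (5), $G\le\zeta^{1+\ell}$, and therefore $\|g\|_1\le\zeta^{2+\ell}$. Now (4) gives

$$16\epsilon=\zeta^2\ge(4k)^{-1/(2+\ell)}\ge\tfrac12k^{-1/(2+\ell)}.\qquad\square$$

*Proof of Proposition 3.3.* For $k\le13$ and $0\le s\le1/2$, Bernoulli's inequality and F4 give $\psi_k(s)/c_k\ge s-2s^3\ge s-s^2$. For $s\ge1/2$, monotonicity gives $\psi_k(s)/c_k\ge1/4\ge s-s^2$. Also $\psi_k(s)\le c_ks$ for $s\geq0$. Hence $|\psi_k(s)-c_ks|\le c_ks^2$ on $[-1,1]$. For $g=H_\lambda m$,

$$\langle m,\psi_k(g)\rangle\ge c_k\big(\langle m,g\rangle-\|g\|_2^2\big)\ge0,$$

because the eigenvalues of $H_\lambda$ lie in $[0,1]$. Apply Lemma B.1. □

### B.4 A MISLEADING PROPENSITY IN GAUSSIAN SPACE

Identify $\mathbb C$ with $\mathbb R^2$. Fix $j\ge4$, and let $\chi_j(z)=\operatorname{sign}\operatorname{Im}(z^j)$.

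**Lemma B.2** (Sector moments)**.** *Let $u$ be uniform on the unit circle, and put $M_N(z)=\chi_j(z)\,\mathbb E[\chi_j(u)\langle z,u\rangle^N]$. Then $M_N\ge0$ for all $N$, $M_N=0$ for $N<j$, and $M_j(z)=\frac4\pi2^{-j}|\operatorname{Im}(z^j)|$.*

*Proof.* By homogeneity, take $z=e^{i\phi}$. The Fourier series of the square wave and of $\cos^N$ give

$$\mathbb E[\chi_j(u)\langle z,u\rangle^N]=\frac4\pi\sum_{l\ge1\text{ odd}}b_l\frac{\sin(lj\phi)}l,\qquad b_l=2^{-N}\binom N{(N-lj)/2}.$$

Here $b_l=0$ unless $N-lj$ is a nonnegative even integer. This proves the last two claims.

The coefficients $b_1,b_3,\dots$ are nonincreasing and eventually zero. By summation by parts, it remains to show that

$$\sum_{i=1}^L\frac{\sin((2i-1)\alpha)}{2i-1}=\int_0^\alpha\frac{\sin(2Lv)}{2\sin v}\,dv$$

is nonnegative for $\alpha\in[0,\pi]$. On $[0,\pi/2]$ this holds because $1/\sin v$ decreases, so each positive lobe of the integrand outweighs the next negative one. The sum is symmetric about $\pi/2$. □

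On $\mathbb C^n=\mathbb R^{2n}$, define

$$\chi(x)=\prod_{i=1}^n\chi_j(x_i),\qquad f(x)=\chi(x)\operatorname{sign}\big(\|x\|^2-(j-1)n\big).$$

Redefine $f$ to be $1$ on the null set where it vanishes. Let $O_rf(x)=\mathbb Ef(rx+\sqrt{1-r^2}Z)$, where $Z$ is standard Gaussian in $\mathbb R^{2n}$.

**Lemma B.3** (The outer pattern wins everywhere)**.** *There is $\gamma_j>0$ such that, for $n\ge2j+4$, $0\le r\le j^{-1/2}$, and all $x$,*

$$\chi(x)\,O_rf(x)\ge\tfrac12r^{jn}\prod_{i=1}^n\omega(x_i),\qquad\omega(z)=\gamma_je^{-|z|^2/2}|\operatorname{Im}(z^j)|.$$

*Proof.* Put $s=\sqrt{1-r^2}$ and $b=rx/s$. Shifting the Gaussian density gives $O_rf(x)=e^{-\|b\|^2/2}\,\mathbb E[f(sZ)e^{\langle b,Z\rangle}]$.

Write $Z_i=R_iu_i$ in polar coordinates, and expand each factor $e^{\langle b_i,Z_i\rangle}$ in its power series. Let $Q_N$ denote a chi-square variable with $N$ degrees of freedom. Reweighting by $R_i^{N_i}$ changes the law of $R_i^2$ to that of $Q_{N_i+2}$. Lemma B.2 thus gives the absolutely convergent expansion

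$$\chi(x)O_rf(x)=e^{-\|b\|^2/2}\sum_{N_1,\dots,N_n\ge j}\kappa\Big(\sum_iN_i\Big)\prod_i\frac{M_{N_i}(b_i)\,\mathbb ER_i^{N_i}}{N_i!},$$

where $\kappa(N)=\mathbb E\operatorname{sign}\big(s^2Q_{N+2n}-(j-1)n\big)$.

We have $s^2\ge(j-1)/j$. For $N\ge jn$, Chebyshev's inequality gives

$$\Pr[Q_{N+2n}\le jn]\le\Pr[Q_{(j+2)n}\le jn]\le\frac{j+2}{2n}\le\frac14.$$

So $\kappa(N)\ge1/2$, and every term in the expansion is nonnegative. Keep only the term with all $N_i=j$, and use $r\le r/s\le1$. This proves the claim with $\gamma_j=\frac4\pi2^{-j}\mathbb ER_1^j/j!$. □

### B.5 TRANSFER TO THE SPHERE AND THE UPPER BOUND

The *Gaussian model* with correlations $r_1,\dots,r_k$ has target $Z_0$ and references $r_iZ_0+\sqrt{1-r_i^2}Z_i$. In this subsection, the $Z_i$ denote independent standard Gaussian vectors.

**Lemma B.4** (Transfer with a power)**.** *Fix $k$, $n$, and an integer $q\ge1$. In (1), allow the alignment vector to be any random vector independent of $(X,U_1,\dots,U_k)$ whose law tends to $\lambda^{\otimes k}$ as $d\to\infty$. There are noiseless propensities whose accuracy tends to that of $f$ in the Gaussian model with $r_i=\rho_i^q$, where the $\rho_i\sim\lambda$ are independent.*

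*Proof.* Generate $X$ by normalizing a Gaussian vector. Generate each $U_i$ by projecting another Gaussian vector onto $X^\perp$ and normalizing. By the law of large numbers, any fixed number of coordinates of $\sqrt dX,\sqrt dY_1,\dots,\sqrt dY_k$ converge jointly in law to the Gaussian model with correlations $\rho_i$.

Take $2n$ disjoint blocks of $L$ coordinates. Let $h_q$ be the orthonormal Hermite polynomial of degree $q$, and set

$$\xi_a(x)=L^{-1/2}\sum_{l\in\text{block }a}h_q(\sqrt d\,x_l),\qquad a=1,\dots,2n.$$

Applying $h_q$ to standard Gaussians of correlation $r$ gives centered variables of variance one and correlation $r^q$. Let $d\to\infty$, and then apply the central limit theorem as $L\to\infty$, conditionally on the alignments. The vectors $\xi(X),\xi(Y_1),\dots,\xi(Y_k)$ become jointly Gaussian with correlations $\rho_i^q$ and $(\rho_i\rho_{i'})^q$. This is the Gaussian model with $r_i=\rho_i^q$.

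Let $L$ grow slowly enough with $d$, and take $m=f\circ\xi$. The accuracies converge because $f$ is continuous outside a null set. □

*Proof of the upper bounds in Theorem 3.1.* Fix $j\ge4$, and choose $q$ so that $\rho^q\le j^{-1/2}$ on the support of $\lambda$. Put $\ell'=-\log\int\rho^q\,d\lambda<\infty$. By Lemma B.4, we may work in the Gaussian model with correlations $\rho_i^q$. Write $x=Z_0$ for the target and $g=\int O_{\rho^q}f\,d\lambda$.

We exclude two events. First, with $y=(j-1)/2$ and $I=y-1-\log y>0$, the Chernoff bound gives

$$\Pr[\|x\|^2\ge(j-1)n]\le e^{-In}.$$

Second, $\omega(z)^{-1/j}$ is a constant multiple of $e^{|z|^2/(2j)}|z|^{-1}|\sin(j\arg z)|^{-1/j}$, which is integrable under the planar Gaussian. By Markov's inequality, there is $K=K(j)\ge0$ with

$$\Pr\Big[\prod_i\omega(x_i)\le e^{-Kn}\Big]\le e^{-In}.$$

Outside these events, the target label is $-\chi(x)$. If $n\ge2j+4$, Lemma B.3 and Jensen's inequality also give

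$$\chi(x)g(x)\ge\eta:=\tfrac12e^{-n(j\ell'+K)}.$$

Given $x$, the reference labels are independent with mean $g(x)$. By Chebyshev's inequality, their majority differs from $\chi(x)$ with probability at most $1/(k\eta^2)$. The accuracy is therefore at most

$$2e^{-In}+4k^{-1}e^{2n(j\ell'+K)}.$$

Choose $n=\lfloor\log k/(2j\ell'+2K+I)\rfloor$. If $n\ge2j+4$, this bound is at most $6e^{-In}$. Otherwise use the trivial bound $1\le e^{I(2j+4)}e^{-In}$. In either case, for a constant $C_j$,

$$\overline p_k(\lambda)\le C_j\,k^{-1/(C_j+(2j/I)\ell')}.$$

This proves polynomial decay.

For the point mass at $\rho$, take the least admissible $q$. Then $\ell'=q\ell\le\ell+\frac12\log j$. Since $2j/I\to4$ as $j\to\infty$, we can choose $j$ with $2j/I\le c$ and absorb the remaining terms into $C$. □

*Proof of Corollary 3.2.* For $s\in(0,1)$, the cap $\{y:\langle x,y\rangle\ge s\}$ has measure $(1-s^2)^{d/2+o(d)}$. The number of pool tasks in it is binomial, with mean tending to $0$ for $s>\rho$ and to $\infty$ for $s<\rho$. Thus the $k$ largest alignments $\rho_i$ tend to $\rho$ in probability. Retrieval depends only on alignments, so the retrieved tasks have the form (1), with $(X,U_1,\dots,U_k)$ independent of the $\rho_i$. Lemma B.4 and the preceding proof give the upper bound.

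For the lower bound, condition on the $\rho_i$. The expected vote is the multilinear extension of majority evaluated at $(T_{\rho_1}m,\dots,T_{\rho_k}m)$. This extension is $1$-Lipschitz in each argument. Its $L^1$ distance from $\psi_k(H_\rho m)$ is therefore at most $\sum_i\|T_{\rho_i}-H_\rho\|_{2\to2}$. This bounded quantity tends to zero in probability, by Lemma B.1 and because $\sup_{\theta\ge0}|\rho_i^\theta-\rho^\theta|\to0$ in probability. Appendix B.3 now applies. □

### B.6 THE BOOLEAN CUBE

*Proof of Theorem 3.4.* First let $0<r\le1/3$. On three bits with sum $S$ and product $W$, majority is $\mathrm{Maj}=(S-W)/2$. The function $u=(S+W)/4$ equals $\mathrm{Maj}$ on unanimous inputs and $0$ otherwise. The function $\mathrm T_r\mathrm{Maj}=(rS-r^3W)/2$ has the sign of $\mathrm{Maj}$, and

$$\frac{\mathrm T_ru}{\mathrm T_r\mathrm{Maj}}\in\Big\{\frac{3+r^2}{2(3-r^2)},\ \frac{1-r^2}{2(1+r^2)}\Big\}\subset\Big[\frac25,1\Big]. \tag{6}$$

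Take $n$ blocks of three bits, and let $\chi$ be the product of their majorities. Set $f=\chi$ if more than $n/3$ blocks are unanimous, and $f=-\chi$ otherwise. Expanding over the set of unanimous blocks gives

$$\mathrm T_rf(x)=\mathrm T_r\chi(x)\,\big(2\Pr[K_x>n/3]-1\big),$$

where $K_x$ is a sum of $n$ independent Bernoulli variables with the parameters (6). By Hoeffding's inequality, the last factor is positive for all $x$ once $n$ is large. Hence $\operatorname{sign}\mathrm T_rf=\chi$ everywhere. A uniform block is unanimous with probability $1/4$, so $\Pr[f=\chi]\le e^{-n/72}$.

For general $\rho$, put $q=\lceil\log3/\log(1/\rho)\rceil$ and replace each bit by the product of $q$ new bits. Noise $\rho$ then acts as noise $r=\rho^q\le1/3$. Take $n=\lfloor D/(3q)\rfloor$ and ignore the unused bits. With $\rho_+=\max\{\rho,1/3\}$, we have $q\le2\log3/\log(1/\rho_+)$. Since $432\log3<500$, the bound $e^{-n/72}$ is at most $\rho_+^{D/500}$ for large $D$. □

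### B.7 SAFE LAWS

*Proof of Theorem 4.2.* Let $J=\{j:\hat\lambda_j\ne0\}$, which contains $0$. Let $\mathcal P$ be the space of finite sums of harmonics with degrees in $J$, and let $A$ be the inverse of $T=T_\lambda$ on $\mathcal P$.

**(a) implies (b).** By scaling, safety says that

$$\langle m,\operatorname{sign}Tm\rangle\ge\Big|\int m\,d\varsigma\Big|\qquad\text{for all bounded }m. \tag{7}$$

*Step 1: the set $J$.* Let $g\in\mathcal P$ and $Y\in\mathcal H_l$ with $l\notin J$. Applying (7) to $m=Ag+sY$ for all real $s$ gives $\langle Y,\operatorname{sign}g\rangle=0$. The same holds for $g-v$, for every constant $v$. For $b\ge\|g\|_\infty$,

$$\int_{-b}^bv\operatorname{sign}(g-v)\,dv=g^2-b^2,$$

so $\langle Y,g^2\rangle=0$. Thus $g^2\in\mathcal P$, and $\mathcal P$ is an algebra.

If $J$ contains some $j\ge1$, then by F2 the function $P_j(\langle x,\cdot\rangle)$ separates $x$ from every $y\ne\pm x$. It also separates $x$ from $-x$ if $j$ is odd. By Stone–Weierstrass, $\mathcal P$ is dense in all continuous functions or in the even ones. Hence $J$ is $\{0\}$, $2\mathbb N_0$, or $\mathbb N_0$. The first case satisfies (b), so assume one of the others.

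*Step 2: positivity.* Let $g\in\mathcal P$ be nonnegative and nonzero, and put $u_\tau=e^{-\tau A}g$. This is a smooth curve of nonzero functions in a finite-dimensional space of polynomials, so each $u_\tau$ has a null zero set. Applying (7) to $Au_\tau$ gives

$$\frac d{d\tau}\Big(\|u_\tau\|_1-\int u_\tau\,d\varsigma\Big)=-\langle Au_\tau,\operatorname{sign}u_\tau\rangle+\int Au_\tau\,d\varsigma\le0.$$

The differentiated quantity is nonnegative and starts at zero. Therefore $u_\tau\ge0$ for all $\tau\ge0$. So $S_\tau=e^\tau e^{-\tau A}$ preserves nonnegativity on $\mathcal P$ and fixes constants.

*Step 3: the measure $\nu$.* Let $\Omega=[-1,1]$ if $J=\mathbb N_0$, and $\Omega=[0,1]$ otherwise. The span of $\{P_j:j\in J\}$ is dense in $C(\Omega)$. For fixed $x$, the functional $\phi\mapsto S_\tau[\phi(\langle x,\cdot\rangle)](x)$ is positive on this span and sends $1$ to $1$. It is therefore integration against a probability measure $\mu_\tau$ on $\Omega$.

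Put $d\nu_\tau=\tau^{-1}(1-r)\,d\mu_\tau$. For $j\in J$, as $\tau\downarrow0$,

$$\int\frac{1-P_j(r)}{1-r}\,d\nu_\tau=\frac{1-e^{-\tau(1/\hat\lambda_j-1)}}\tau\longrightarrow\frac1{\hat\lambda_j}-1.$$

For the least positive $j\in J$, the integrand is $1$ or $d(1+r)/(d-1)$, and is at least $1$ on $\Omega$. Thus the masses of the $\nu_\tau$ stay bounded. Any weak limit point $\nu$ satisfies (3).

**(b) implies (c).** For $g\in\mathcal P$, equation (3) reads

$$Ag-g=\int\frac{g-T_rg}{1-r}\,d\nu(r),$$

with the integrand at $r=1$ defined as a limit. Extend $\psi=\psi_k$, for finite $k$, to a nondecreasing Lipschitz function on $\mathbb R$. A pair $(X,Y)$ at alignment $r$ is exchangeable, so

$$\langle g-T_rg,\psi(g)\rangle=\tfrac12\mathbb E\big[(g(X)-g(Y))(\psi(g(X))-\psi(g(Y)))\big]\ge0.$$

This proves (c) for $m=Ag\in\mathcal P$, and by continuity for $m$ in the $L^2$ closure of $\mathcal P$.

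That closure consists of the constants, the even functions, or all functions. In each case it contains $\psi(Tm)$ for every $m$. Projecting $m$ onto it therefore changes neither side of (c). Letting $k\to\infty$ covers the remaining case.

**(c) implies (a) and the final bounds.** Since $\int g\,d\varsigma=\delta$, we have $\langle g,\operatorname{sign}g\rangle=\|g\|_1\ge|\delta|$. By F4, $\langle g,\psi_k(g)\rangle\ge\|g\|_2^2\ge\delta^2$. □

*Proof of Corollary 4.3.* (i) By F2, $\sum_j(\dim\mathcal H_j)s^j\hat\lambda_j\le\|w\|_\infty$ for $0\le s<1$. Suppose $\lambda\ne\lambda_0$ is safe. Then $J\supseteq2\mathbb N_0$ and all $\hat\lambda_j\ge0$. Markov's polynomial inequality gives $|P_j'|\le j^2$ on $[-1,1]$, so (3) yields $\hat\lambda_j\ge1/(1+\nu([-1,1])j^2)$ for even $j$. Since $\dim\mathcal H_j\ge2j+1$, the sum diverges as $s\uparrow1$, a contradiction.

(ii) The eigenvalues of $H_\lambda$ are $a/(a+\theta_j)$. This operator runs Brownian motion with generator $-\Lambda$ for an exponential time of rate $a$, so it equals $T_{\lambda'}$ for a retrieval law $\lambda'$. That law satisfies (3) with $\nu$ an atom of mass $1/a$ at $1$. Apply Theorem 4.2 and Lemma B.1. □

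### B.8 INTERPRETATION AND SCOPE

The collapse results are worst-case statements. The propensity in Theorem 3.1 depends on $k$, $\rho$, and $d$, and the dimension tends to infinity first. The constants are not optimized. We do not claim that this mechanism explains the empirical decline for $k\le11$ reported by Anonymous (2026). Our model treats one auxiliary and retrieves by alignment alone, without RG-MAV's orientation factor. Finally, a law that is not safe must lose to the baseline for some propensity, but we do not classify the laws whose worst-case accuracy falls all the way to zero.
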